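\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{DPFL without Client Drift: A Short Convergence Proof for
Differentially Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Differentially Private Federated Learning (DPFL), clients take $\tau$
noisy gradient steps between two aggregations. The main theorem of Ling,
Fu, Wang, Liu and Chen, on which their ALI-DPFL algorithm rests, bounds
the optimization error by a quadratic function of $\tau$. Its proof
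follows the averaged model and estimates how far the clients drift from
it.

We follow the clients' mean squared distance to the optimum instead.
Aggregation cannot increase this quantity, so the proof reduces to one
use of strong convexity and a two-line induction. It needs no drift
estimate and gives a bound that does not depend on $\tau$. The theorem
itself needs a correction: a product became a sum in its derivation, and
we show that the printed inequality is false in general. We prove the
corrected inequality for all parameter values, and the printed one
whenever the faulty step is a valid inequality, in particular when the
strong convexity parameter is at least $2$.
\end{abstract}

\section{Introduction}

Federated learning alternates between training on the clients and
averaging on a server~\cite{mcmahan}. To protect individual samples, each
client can train with differentially private stochastic gradient descent
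(DPSGD)~\cite{abadi}. Local iterations then cost privacy and aggregations
cost communication, so one wants to know how the error depends on the
number $\tau$ of local iterations per round.

Ling et al.~\cite[Theorem~1]{ling} address this question for smooth,
strongly convex losses with bounded gradients. They track the distance
from the averaged model to the optimum $\w^*$. The gradients, however,
are evaluated at the local models. Most of their proof goes into bridging
this mismatch, by repeatedly splitting the cross term and then bounding
the \emph{client drift}, the distance from the local models to their
average.

The mismatch disappears if we take squared distances first and average
afterwards. Each client's gradient is then paired with that client's own
model, as in the analysis of SGD on one machine. The price is that $\w^*$
does not minimize the local losses. This costs at most the heterogeneity
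gap $\Gamma$, which the bound of~\cite{ling} already contains. We obtain
three results:

\begin{enumerate}
\item We give a short, self-contained proof of the convergence theorem
of~\cite{ling}, with its algebraic slip corrected. The resulting bound is
smaller and holds for every aggregation schedule.
\item From the same one-step inequality we get an $O(\tau/T)$ bound after
$T$ iterations, with no error floor.
\item We show by example that the printed inequality is false, so it
cannot be proved without a correction or a restriction.
\end{enumerate}

Section~\ref{sec:related} credits the ideas we use, and
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states
the bounds, Section~\ref{sec:example} gives the counterexample, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:one} contains
the entire proof of the main theorem.

\section{Related Work}\label{sec:related}

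\subsection{Analyses through the averaged model}
Stich~\cite{stich} analyzed local SGD through a virtual averaged sequence
and a drift lemma. Li et al.~\cite{li} treated non-IID data in this way,
measuring heterogeneity by $\Gamma$, and the proof in~\cite{ling} follows
their outline. Khaled et al.~\cite{khaled} dispensed with bounded
gradients but still estimated the drift. This approach can show that the
noise decreases with the number of clients. The bound of~\cite{ling}
claims no such gain, and neither does ours.

\subsection{Analyses through the local models}
\textbf{Sums of squared distances.} Summing the agents' squared distances
to the optimum is classical in consensus optimization, where it is
combined with a disagreement estimate; see Ram et al.~\cite{ram}. The
argument closest to ours is that of Zhang and
Li~\cite[Lemma~1]{zhang}. They followed each client separately and
applied Jensen's inequality at aggregation, for deterministic gradients
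and local losses with a common minimizer ($\Gamma=0$). Qin et
al.~\cite{qin} studied stochastic gradients under interpolation.

\textbf{Error floors.} Loizou et al.~\cite[Corollary~3.3]{loizou} showed
that SGD on one machine reaches a neighborhood whose squared radius is
the analogue of $2\Gamma/\mu$. Mukherjee et al.~\cite{mukherjee} gave a
federated version for Polyak step sizes scaled down by a factor of order
$\tau^2$. Hou et al.~\cite{hou} obtained a floor independent of $\tau$
from a uniform bound on gradient dissimilarity.

Our proof combines the Jensen step of~\cite{zhang}, the comparison with
local minima of~\cite{li,loizou}, and the usual induction for step sizes
of order $1/t$~\cite{rakhlin}. None of these ingredients is new. Our
contribution is the observation that they suffice for the theorem
of~\cite{ling}.

\section{Preliminaries}\label{sec:prelim}
Table~\ref{tab:notation} collects the symbols, most of which are those
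of~\cite{ling}.

\begin{table}[htb]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline
$\D_i$, $p_i$ & Dataset and weight of client $i\le N$; $\sum_i p_i=1$\\
$F_i(\w)$ & Mean of the losses $F_i(\w,s)$ over $s\in\D_i$\\
$F$, $\w^*$ & $\sum_i p_iF_i$ and its minimizer in $\R^d$\\
$F^*$, $F_i^*$ & Minimum values of $F$ and $F_i$\\
$\Gamma$ & $F^*-\sum_i p_iF_i^*$\\
$\w_t^i$, $\bar\w_t$ & Local model and average $\sum_i p_i\w_t^i$\\
$\Delta_1$ & $\E\|\bar\w_1-\w^*\|^2$\\
$C$, $\sigma$ & Clipping bound and noise multiplier\\
$\eta_t$ & Step size at iteration $t$\\
\hline
\end{tabular}
\end{table}

\subsection{Local DPSGD}
At iteration $t$, client $i$ draws a nonempty batch
$\B_t^i\subseteq\D_i$ and a vector
$\mathbf z_t^i\sim\mathcal N(0,\mathbf I_d)$. These draws are independent
of each other and of the past. Given its size, the batch is uniformly
distributed. This covers fixed-size sampling, and Poisson sampling
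conditioned on a nonempty batch. The client computes
\begin{equation}\label{eq:g}
g_t^i=\frac1{|\B_t^i|}\Big(\sum_{s\in\B_t^i}
\operatorname{clip}\big(\nabla F_i(\w_t^i,s)\big)
+\sigma C\mathbf z_t^i\Big),
\end{equation}
where $\operatorname{clip}(x)=x/\max(1,\|x\|/C)$. We write
\[
\frac1{\hat B^2}\triangleq\max_{i,t}\E\frac1{|\B_t^i|^2},
\qquad
G^2\triangleq C^2+\frac{\sigma^2C^2d}{\hat B^2}.
\]
In~\cite{ling}, $\hat B$ is defined by the first moment of $1/|\B_t^i|$
but is used to bound the second. We define it as it is used. The two
definitions agree for fixed batch sizes.

\subsection{Aggregation}
All clients start from a common, possibly random, model $\w_1$. Each
iteration computes
\begin{equation}\label{eq:v}
\bv_{t+1}^i=\Pi_\W(\w_t^i-\eta_tg_t^i).
\end{equation}
Then either $\w_{t+1}^i=\bv_{t+1}^i$ for all $i$, or the round ends and
$\w_{t+1}^i=\sum_jp_j\bv_{t+1}^j$ for all $i$. Here $\Pi_\W$ is the
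projection onto a closed convex set $\W$ containing $\w_1$ and $\w^*$.
The DPFL algorithm of~\cite{ling} is the case $\W=\R^d$, with rounds of
$\tau$ iterations.

\section{Convergence Analysis of DPFL}\label{sec:main}
Section~\ref{sub:motivation} recalls the published bound and corrects it.
Section~\ref{sub:bound} presents the main theorem.
Section~\ref{sub:floor} gives a refinement that the main theorem does not
need.

\subsection{Motivation: the published bound}\label{sub:motivation}
We keep the three hypotheses of~\cite{ling}.

\begin{assumption}\label{a:smooth}
For every $i$ and all $\bv,\w\in\R^d$,
$F_i(\bv)\le F_i(\w)+\langle\nabla F_i(\w),\bv-\w\rangle
+\frac L2\|\bv-\w\|^2$.
\end{assumption}

\begin{assumption}\label{a:convex}
For some $\mu>0$, every $i$ and all $\bv,\w\in\R^d$,
$F_i(\bv)\ge F_i(\w)+\langle\nabla F_i(\w),\bv-\w\rangle
+\frac\mu2\|\bv-\w\|^2$.
\end{assumption}

\begin{assumption}\label{a:bound}
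Almost surely, $\|\nabla F_i(\w_t^i,s)\|\le C$ for every $i$, every
$t\le T$ and every $s\in\B_t^i$.
\end{assumption}

The proof in~\cite{ling} takes $\eta_t=\beta/t$ with $\beta=2/\mu$, and
evaluates its bound at $t=T$. With $\eta=\eta_T$ and
\begin{equation}\label{eq:A}
A\triangleq(2+\eta\mu)(\tau-1)^2G^2+G^2+2C^2+\frac{2\Gamma}\eta,
\end{equation}
the printed claim is $\E F(\bar\w_T)-F^*\le h(\tau)$, where
\begin{equation}\label{eq:h}
h(\tau)=\frac L{2T}\Big(\tau\Delta_1+\frac4{\mu^2}+A\Big).
\end{equation}
Step~3 of the induction there replaces $\eta_t^2A=\beta^2A/t^2$ by
$(\beta^2+A)/t^2$. Restoring the product gives
\begin{equation}\label{eq:ht}
\tilde h(\tau)\triangleq\frac L{2T}
\Big(\tau\Delta_1+\frac4{\mu^2}\cdot A\Big).
\end{equation}

We allow a projection because of the known conflict between strong
convexity and bounded gradients~\cite{nguyen}.
Assumptions~\ref{a:convex} and~\ref{a:bound} keep $\w_t^i$ within
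distance $C/\mu$ of the minimizer of $F_i$, while Gaussian noise is
unbounded. For $\W=\R^d$ and $T\ge2$ they therefore force $\sigma=0$,
which also makes the definition of $\hat B$ immaterial in that case. If
$\W$ is compact and $C$ bounds the sample gradients on $\W$, then
Assumption~\ref{a:bound} holds for every $\sigma$. One proof covers both
cases.

\subsection{Our bound}\label{sub:bound}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:bound} hold and let
$\eta_t=2/(\mu t)$. The aggregation times may be arbitrary and may depend
on the past. Then
\begin{equation}\label{eq:main}
\E F(\bar\w_T)-F^*\le\frac{2LG^2}{\mu^2T}+\frac{L\Gamma}\mu
\qquad(T\ge3),
\end{equation}
and, for all $T\ge1$ and $\tau\ge1$,
\begin{equation}\label{eq:corrected}
\E F(\bar\w_T)-F^*\le\tilde h(\tau).
\end{equation}
\end{theorem}

\textit{Proof Sketch:} Let $\Phi_t=\E\sum_ip_i\|\w_t^i-\w^*\|^2$.
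Aggregation does not increase it. Expanding the square, and using strong
convexity and $F_i\ge F_i^*$, gives
\[
\Phi_{t+1}-\frac{2\Gamma}\mu\le
(1-\mu\eta_t)\Big(\Phi_t-\frac{2\Gamma}\mu\Big)+\eta_t^2G^2.
\]
This is the recursion of SGD on one machine, and it yields
$\Phi_T-2\Gamma/\mu\le4G^2/(\mu^2T)$ for $T\ge3$.
Appendix~\ref{app:one} gives every step.

\begin{corollary}\label{cor:printed}
Under the hypotheses of Theorem~\ref{thm:main}, the printed bound
$\E F(\bar\w_T)-F^*\le h(\tau)$ holds whenever $\beta^2A\le\beta^2+A$,
and in particular whenever $\mu\ge2$.
\end{corollary}

\textit{Proof:} The condition says that $\tilde h(\tau)\le h(\tau)$, and
$\mu\ge2$ means $\beta\le1$. \hfill$\square$

Multiplying all losses and $C$ by $\lambda>0$ multiplies $\mu$ by
$\lambda$, divides $\eta_t$ by $\lambda$, and leaves the iterates
unchanged. So the printed formula holds for every instance once the
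losses are normalized to have $\mu=2$.

\subsection{Removing the error floor}\label{sub:floor}
Since $2\Gamma/\eta=\Gamma\mu T$, none of (\ref{eq:h}), (\ref{eq:ht})
and (\ref{eq:main}) tends to zero with $T$ when $\Gamma>0$. A limit on
the length of the rounds removes this floor.

\begin{theorem}\label{thm:floor}
In the setting of Theorem~\ref{thm:main}, suppose that no round has more
than $\tau$ iterations. Then, for $T\ge3$,
\begin{equation}\label{eq:nofloor}
\E F(\bar\w_T)-F^*\le
\frac{2L}{\mu^2T}\Big(G^2+\frac52(\tau-1)CG\Big).
\end{equation}
Moreover, (\ref{eq:corrected}) holds for all $T\ge1$ with any value
$\eta>0$ in (\ref{eq:A}), even if the term $2\Gamma/\eta$ is deleted.
\end{theorem}

\textit{Proof Sketch:} We compare each local loss with its value at the
start of the round, as is done for incremental subgradient
methods~\cite{nedic}, and repeat the induction. The details are in
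Appendix~\ref{app:two}.

Thus $\tilde h$ pays for heterogeneity twice. Either its $\Gamma$ term or
its $(\tau-1)^2$ term is enough without the other.

\section{Counterexample to the Printed Bound}\label{sec:example}

\subsection{Setup}
Take $N=d=\tau=1$, $\W=\R$, $\sigma=0$ and $0<\mu\le1/100$. With
$r=10/\mu$, let
\begin{gather*}
\D_1=\{-r,r\},\qquad F_1(w,s)=\tfrac\mu2(w-s)^2,\\
w_1=r/2,\qquad C=4\mu r.
\end{gather*}
Then $L=\mu$, $w^*=0$, $\Gamma=0$ and $F(w)-F^*=\frac L2w^2$.

Let each batch be a single sample with probability at least $3/4$. This
includes nonempty Poisson batches of rate $q\le2/5$, for which the
probability is $(2-2q)/(2-q)$. Let the step sizes be deterministic, with
$0<\mu\eta_1\le2$ and $0<\mu\eta_t\le1$ for $t\ge2$. This includes
$\eta_t=2/(\mu t)$ and every constant step size up to $1/\mu$.

\subsection{Failure of the bound}

\begin{proposition}\label{prop:false}
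This instance satisfies Assumptions~\ref{a:smooth}--\ref{a:bound}, and
$\E F(w_T)-F^*>h(1)$ for every $T\ge2$ and every value $\eta>0$
in~(\ref{eq:A}).
\end{proposition}

\textit{Proof:} The batch means $\xi_t$ are independent, with
$|\xi_t|\le r$, $\E\xi_t=0$ and $\E\xi_t^2\ge3r^2/4$. As long as
clipping is inactive,
\[
w_{t+1}=(1-\mu\eta_t)w_t+\mu\eta_t\xi_t.
\]
Hence $|w_2|\le5r/2$, and the later steps preserve this bound because
they are convex combinations. By induction all sample gradients have size
at most $7\mu r/2<C$, so clipping never acts and
Assumption~\ref{a:bound} holds.

Unrolling gives $w_T=c_0w_1+\sum_{t=1}^{T-1}c_t\xi_t$, with deterministic
coefficients that sum to $1$. By the Cauchy--Schwarz inequality, for
$T\ge2$,
\[
\frac{\E w_T^2}{r^2}\ge\frac{c_0^2}4+\frac34\sum_{t=1}^{T-1}c_t^2
\ge\frac1{4+\frac43(T-1)}\ge\frac3{8T}.
\]
On the other hand, $A=3C^2$, so
\[
\frac{2h(1)}{Lr^2}=\frac1T\Big(\frac14+\frac1{25}+48\mu^2\Big)
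<\frac3{10T}.
\]
Since $\E F(w_T)-F^*=\frac L2\E w_T^2$, the claim follows.
\hfill$\square$

\subsection{Robustness to noise}
With $\W=[-3r,3r]$, Assumption~\ref{a:bound} holds for every $\sigma$,
and the projection is inactive at $\sigma=0$. For fixed $T$, both sides
of the inequality in Proposition~\ref{prop:false} are continuous in
$\sigma$, the left side by bounded convergence. The failure therefore
persists for all sufficiently small $\sigma>0$.

\section{Conclusion}\label{sec:conclusion}
Tracking the clients' mean squared distance to the optimum reduces the
convergence theorem of~\cite{ling} to the analysis of SGD on one machine.
The argument proves the corrected bound in a stronger form, and it covers
projections and adaptive aggregation times at no extra cost. The printed
bound holds for $\mu\ge2$ and can fail for small $\mu$. These results do
not concern the privacy analysis or the experiments of~\cite{ling}.

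\begin{thebibliography}{99}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and
B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks
from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{abadi} M.~Abadi et al., ``Deep learning with differential
privacy,'' in \emph{ACM CCS}, 2016.
\bibitem{ling} X.~Ling, J.~Fu, K.~Wang, H.~Liu, and Z.~Chen, ``ALI-DPFL:
Differentially private federated learning with adaptive local
iterations,'' arXiv:2308.10457.
\bibitem{stich} S.~U. Stich, ``Local SGD converges fast and communicates
little,'' arXiv:1805.09767.
\bibitem{li} X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang, ``On the
convergence of FedAvg on non-IID data,'' in \emph{ICLR}, 2020,
arXiv:1907.02189.
\bibitem{khaled} A.~Khaled, K.~Mishchenko, and P.~Richt\'arik, ``Tighter
theory for local SGD on identical and heterogeneous data,''
arXiv:1909.04746.
\bibitem{ram} S.~Sundhar Ram, A.~Nedi\'c, and V.~V. Veeravalli,
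``Distributed stochastic subgradient projection algorithms for convex
optimization,'' arXiv:0811.2595.
\bibitem{zhang} C.~Zhang and Q.~Li, ``Distributed optimization for
over-parameterized learning,'' arXiv:1906.06205.
\bibitem{qin} T.~Qin, S.~R. Etesami, and C.~A. Uribe, ``Faster
convergence of local SGD for over-parameterized models,''
arXiv:2201.12719.
\bibitem{loizou} N.~Loizou, S.~Vaswani, I.~Laradji, and
S.~Lacoste-Julien, ``Stochastic Polyak step-size for SGD: An adaptive
learning rate for fast convergence,'' in \emph{AISTATS}, 2021,
arXiv:2002.10542.
\bibitem{mukherjee} S.~Mukherjee, N.~Loizou, and S.~U. Stich, ``Locally
adaptive federated learning,'' arXiv:2307.06306.
\bibitem{hou} C.~Hou, K.~K. Thekumparampil, G.~Fanti, and S.~Oh,
``FedChain: Chained algorithms for near-optimal communication cost in
federated learning,'' arXiv:2108.06869.
\bibitem{rakhlin} A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Making
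gradient descent optimal for strongly convex stochastic optimization,''
in \emph{ICML}, 2012.
\bibitem{nguyen} L.~M. Nguyen, P.~H. Nguyen, M.~van Dijk, P.~Richt\'arik,
K.~Scheinberg, and M.~Tak\'a\v{c}, ``SGD and Hogwild! Convergence without
the bounded gradients assumption,'' arXiv:1802.03801.
\bibitem{nedic} A.~Nedi\'c and D.~P. Bertsekas, ``Incremental subgradient
methods for nondifferentiable optimization,'' \emph{SIAM J. Optim.},
vol.~12, pp.~109--138, 2001.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:one}
By Assumption~\ref{a:bound}, clipping is inactive for $t\le T$. The batch
average in (\ref{eq:g}) thus has norm at most $C$ and conditional mean
$\nabla F_i(\w_t^i)$. In particular $\|\nabla F_i(\w_t^i)\|\le C$, so the
iterates are bounded by Assumption~\ref{a:convex} and all expectations
below are finite. The noise is centered and independent, hence
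\begin{equation}\label{eq:moments}
\E[g_t^i\mid\text{past}]=\nabla F_i(\w_t^i),\qquad
\E\|g_t^i\|^2\le G^2.
\end{equation}
Define
\begin{align*}
\Phi_t&\triangleq\E\sum_ip_i\|\w_t^i-\w^*\|^2,\\
\gamma_t&\triangleq F^*-\E\sum_ip_iF_i(\w_t^i).
\end{align*}
Since $F_i\ge F_i^*$, we have $\gamma_t\le\Gamma$.

\subsection{Key lemma}

\begin{lemma}\label{lem:step}
For $t<T$, whether or not iteration $t$ ends a round,
\[
\Phi_{t+1}\le(1-\mu\eta_t)\Phi_t+2\eta_t\gamma_t+\eta_t^2G^2.
\]
Also, $\Phi_t\le4C^2/\mu^2+4\Gamma/\mu$ for $t\le T$.
\end{lemma}

\textbf{STEP 1 (induction).} Put $x_t=\Phi_t-2\Gamma/\mu$ and
$V=4G^2/\mu^2$. Lemma~\ref{lem:step} and $\gamma_t\le\Gamma$ give
\[
x_{t+1}\le\Big(1-\frac2t\Big)x_t+\frac V{t^2}.
\]
At $t=2$ this yields $x_3\le V/4\le V/3$. If $t\ge3$ and $x_t\le V/t$,
then $x_{t+1}\le(t-1)V/t^2\le V/(t+1)$. So $x_T\le V/T$ for $T\ge3$.

\textbf{STEP 2 (function values).} Assumption~\ref{a:smooth},
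$\nabla F(\w^*)=0$ and Jensen's inequality give
\begin{equation}\label{eq:value}
\E F(\bar\w_T)-F^*\le\frac L2\E\|\bar\w_T-\w^*\|^2\le\frac L2\Phi_T.
\end{equation}
With Step~1, this proves (\ref{eq:main}).

\textbf{STEP 3 (comparison).} Dropping the nonnegative terms of
$\tilde h$ that contain $\tau$, and using $\eta=2/(\mu T)$, we get
\[
\frac2L\tilde h(\tau)\ge\frac{4(G^2+2C^2)}{\mu^2T}+\frac{4\Gamma}\mu.
\]
The right side is at least $\Phi_T$. For $T\ge3$ this follows from
Step~1, and for $T\le2$ from $G\ge C$ and the second part of
Lemma~\ref{lem:step}. Now (\ref{eq:value}) gives (\ref{eq:corrected}).
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:step}}
Apply Assumption~\ref{a:convex} with $\bv=\w^*$ and $\w=\w_t^i$, and
average:
\begin{equation}\label{eq:sc}
I_t\triangleq\E\sum_ip_i\langle\nabla F_i(\w_t^i),\w_t^i-\w^*\rangle
\ge\frac\mu2\Phi_t-\gamma_t.
\end{equation}
On every sample path, averaging does not increase the weighted mean
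squared distance to $\w^*$, by Jensen's inequality. Neither does the
projection, since $\w^*\in\W$. Expanding the square and using
(\ref{eq:moments}),
\begin{align*}
\Phi_{t+1}&\le\E\sum_ip_i\|\w_t^i-\eta_tg_t^i-\w^*\|^2\\
&\le\Phi_t-2\eta_tI_t+\eta_t^2G^2.
\end{align*}
Substituting (\ref{eq:sc}) proves the first claim. The second follows
from (\ref{eq:sc}), $\gamma_t\le\Gamma$ and
$I_t\le C\sqrt{\Phi_t}\le C^2/\mu+\mu\Phi_t/4$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:floor}}\label{app:two}
Minimizing both sides of Assumption~\ref{a:convex} over $\bv$, with
$\w=\w_1$, gives $F_i^*\ge F_i(\w_1)-C^2/(2\mu)$. Since
$F(\w_1)\ge F^*$, averaging over $i$ yields
\begin{equation}\label{eq:Gamma}
\Gamma\le\frac{C^2}{2\mu}.
\end{equation}
Put $m=\tau-1$. We claim that
\begin{equation}\label{eq:gamma}
\gamma_t\le\tfrac54\,mCG\,\eta_t.
\end{equation}
If $t\le5m$, this follows from
$\gamma_t\le C^2/(2\mu)=C^2t\eta_t/4$ and $C\le G$.

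If $t>5m$, let $\mathbf u$ be the common model at the start of the
current round, at most $m$ iterations earlier. We have
$F^*\le\sum_ip_iF_i(\mathbf u)$. Convexity,
$\|\nabla F_i(\mathbf u)\|\le C$ and (\ref{eq:v}) give
\[
F_i(\mathbf u)-F_i(\w_t^i)\le C\|\w_t^i-\mathbf u\|
\le C\sum_{k=t-m}^{t-1}\eta_k\|g_k^i\|.
\]
Each of these $m$ indices satisfies $k>4t/5$, so
$\eta_k\le\frac54\eta_t$. Averaging over $i$ and using
$\E\|g_k^i\|\le G$ proves (\ref{eq:gamma}).

Lemma~\ref{lem:step} now gives
\[
\Phi_{t+1}\le(1-\mu\eta_t)\Phi_t+\eta_t^2\big(G^2+\tfrac52mCG\big).
\]
The induction of Step~1, with $x_t=\Phi_t$ and
$V=4(G^2+\frac52mCG)/\mu^2$, shows that $\Phi_T\le V/T$ for $T\ge3$. By
(\ref{eq:value}), this proves (\ref{eq:nofloor}).

For the last assertion, let $A_0=2m^2G^2+G^2+2C^2$. Then
$A_0\le A-2\Gamma/\eta$ for every $\eta>0$, so by (\ref{eq:value}) it
suffices to show that $\Phi_T\le4A_0/(\mu^2T)$. For $T\ge3$ this follows
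from $\frac52mCG\le2m^2G^2+2C^2$. For $T\le2$, Lemma~\ref{lem:step} and
(\ref{eq:Gamma}) give $\Phi_T\le6C^2/\mu^2$, which suffices because
$A_0\ge3C^2$. \hfill$\square$

\end{document}
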